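# The Limit Shape of the Eigenvalue Staircase in Factor Models with Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** With finitely many fractionally integrated factors, the sample eigenvalues of a panel form a staircase ordered by memory. We ask what becomes of the staircase when the memory gaps close. A fixed number of shocks drives the panel, each unit responds to each shock with its own memory parameter, and these parameters fill intervals. The shocks are conditionally homoskedastic martingale differences with four moments, all units share the short-run filter of each shock, and the idiosyncratic sample eigenvalues are bounded. We prove that the number of eigenvalues above a diverging threshold $NT^{2\theta}$ is $(m(\theta)+o_p(1))\log T$. The function $m$ is given by elliptic integrals and depends only on the endpoints of the intervals. A single shock with memory range $[a,b]$, $a\le 1/2<b$, thus looks like $\pi^{-1}(b-1/2)\log T$ common trends. If $N\le T$ grows polynomially in $T$ and enough components are permitted, the criteria of Bai and Ng select an explicit multiple of $\log T$ factors. The resulting fit has average squared error $O_p((\log T)^2/N)$. If the largest memory exceeds $1/2$, belongs to one shock and has positive cross-sectional density, the leading eigenvectors are asymptotically the loadings multiplied by Laguerre functions of the memory parameter.

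**JEL-Classification.** C32, C38, C52

## 1 Introduction

A common shock need not be equally persistent everywhere. The same forcing may fade quickly at one weather station and slowly at another, and the same aggregate disturbance may be transitory in one sector and nearly permanent in the next. Static factor models exclude this, because they attach memory to the factor and leave only a scalar loading to the unit.

Ammon, Hartl and Tschernig (2026), henceforth AHT, develop the theory of principal components analysis (PCA) for finitely many memory values. A factor with memory $d>1/2$ produces an eigenvalue of order $NT^{2d-1}$, so the spectrum is a staircase. Neighboring steps are separated at a rate set by their memory gap, which must stay away from zero. We ask what the spectrum looks like when the gaps close. The model is

$$y_{l,t}=\sum_{i=1}^r\lambda_{l,i}\,x_{i,t}(d_{l,i})+u_{l,t},\qquad l\le N,\quad t\le T, \tag{1}$$

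where $x_{i,t}(d)$ is the $i$th shock integrated to order $d$, and $d_{1,i},\dots,d_{N,i}$ fill an interval $[a_i,b_i]$. We obtain four results. They assume homoskedastic martingale-difference shocks, short-run filters common to all units, a pervasiveness condition and bounded idiosyncratic eigenvalues.

First, the staircase has a deterministic limit shape. With $s/\log T$ on one axis and $\log(\kappa_s/N)/(2\log T)$ on the other, the eigenvalues $\kappa_s$ above the noise level converge to an explicit curve. The curve depends on nothing but the endpoints $a_i,b_i$, and the contributions of different shocks add. The intervals may be stationary, nonstationary, or straddle $1/2$.

Second, we determine what factor-number criteria select. A slowly diverging penalty counts the nonstationary factors in the model of AHT. Applied to one shock with $a\le1/2<b$, it returns

$$\Big(\frac{b-1/2}{\pi}+o_p(1)\Big)\log T .$$

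For $N\le T$ growing polynomially in $T$, the penalties of Bai and Ng (2002) return another explicit multiple of $\log T$. Differencing changes the constant but does not stop the divergence.

Third, these components are needed. We find the critical multiple of $\log T$ below which the error of the fitted common component diverges and above which it vanishes. With the Bai-Ng choice the error is $O_p((\log T)^2/N)$, although there is no static representation of fixed dimension.

Fourth, we describe the top of the spectrum when one shock has the largest memory $b>1/2$, with positive cross-sectional density at $b$. The $j$th eigenvalue is of order $NT^{2b-1}/(\log T)^{2j-1}$. Its eigenvector is given by a Laguerre function, and its limit law by derivatives of fractional Brownian motion with respect to memory.

Section 2 sets out the model and related work, Section 3 states the results, and Section 4 concludes. The appendices contain the proofs.

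## 2 A factor model with unit-specific memory

Throughout, $L=\log T$ and $x_+=\max(x,0)$. The eigenvalues of a symmetric matrix $M$ are $\kappa_1(M)\ge\kappa_2(M)\ge\cdots$. Limits are taken as $T\to\infty$ with $N=N_T$. An event holds with high probability (whp) if its probability tends to one.

### 2.1 Fractional responses

Let $\psi_i(z)=\sum_{h\ge0}\psi_{i,h}z^h$. The type-II process in (1) is

$$x_{i,t}(d)=\sum_{h=0}^{t-1}\varphi_{i,h}(d)\,\eta_{i,t-h},\qquad \sum_{h\ge0}\varphi_{i,h}(d)z^h=\psi_i(z)(1-z)^{-d}.$$

The common component is $\chi_{l,t}=y_{l,t}-u_{l,t}$. The number of shocks $r$, the filters $\psi_i$ and the real numbers $a_i\le b_i$ are fixed, and $d_{l,i}\in[a_i,b_i]$. A shock with $a_i=b_i$ is a factor in the sense of AHT. We assume $a_i<b_i$ for at least one $i$.

### 2.2 Relation to existing work

**Fractional factor models.** AHT prove that the Bai-Ng criteria are consistent in levels when $a_i=b_i$ for all $i$. Onatski and Wang (2021) show that integrated idiosyncratic errors create spurious factors. Here the idiosyncratic eigenvalues are bounded, and the additional factors belong to the common component.

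**Infinite-dimensional factor spaces.** Heterogeneous filters generally rule out a finite static representation (Forni, Hallin, Lippi and Zaffaroni, 2015). Wen and Hurvich (2026) make this observation for unit-specific memory and estimate the common component by dynamic PCA. Their rate for that case requires $0\le a<b<1/2$ and $4(b-a)+2b<1$. Theorem 3.3 needs neither restriction and uses static PCA. The two results are not nested, since theirs is pointwise and allows unit-specific short-run filters. Udell and Townsend (2019) give logarithmic upper bounds on the approximate rank of analytic latent variable models. These papers do not determine the sample spectrum or the selected number of factors in (1).

**Widths of analytic functions.** Interpolating at the quantiles of an equilibrium measure is a classical way to compute widths; see Widom (1972) and, for a two-parameter polynomial problem, Prokhorov, Saff and Yattselev (2008). We adapt the method to Paley–Wiener functions on a segment perpendicular to the line that carries their norm. A segment along that line gives the prolate problem, where Bonami and Karoui (2015) also find elliptic integrals.

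Two special cases of our curve have known counterparts. The slope in (4) is the Zolotarev rate for Cauchy matrices (Beckermann and Townsend, 2017). For $a>1/2$ and $\theta=0$, our potential corresponds to the $g$-function of the soliton gas of Girotti, Grava, Jenkins and McLaughlin (2021), and (5) is the reciprocal of their spatial period.

**Leading components.** Orthogonal polynomials arise as limiting eigenvectors of flat kernel matrices (Barthelmé and Usevich, 2021), and the same mechanism operates in Theorem 3.4. Weak convergence to memory derivatives of fractional Brownian motion is due to Johansen and Nielsen (2024). We prove the simple $L^2$ version that we need.

### 2.3 Assumptions

**Assumption 1 (Shocks).** The vectors $\eta_t\in\mathbb R^r$ are martingale differences with $\mathbb E(\eta_t\eta_t^\top\mid\mathcal F_{t-1})=I_r$ and $\sup_t\mathbb E\|\eta_t\|^4<\infty$. Moreover, $\sum_h|\psi_{i,h}|<\infty$ and $\psi_i(1)\ne0$.

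**Assumption 2 (Loadings and memory).** The loadings and memory parameters are nonrandom, and $N^{-1}\sum_{l,i}\lambda_{l,i}^2=O(1)$. There is a sequence $\gamma_T=T^{-o(1)}$ such that, for all real polynomials $p_1,\dots,p_r$ of degree at most $L^2$,

$$\frac1N\sum_{l=1}^N\Big(\sum_{i=1}^r\lambda_{l,i}\,p_i(d_{l,i})\Big)^2\ge\gamma_T\max_i\max_{[a_i,b_i]}p_i^2 .$$

**Assumption 3 (Idiosyncratic errors).** Let $\widetilde\Sigma_u=T^{-1}\sum_tu_tu_t^\top$. There are constants $c_u,C_u>0$ such that whp $\kappa_1(\widetilde\Sigma_u)\le C_u$ and $N^{-1}\operatorname{tr}\widetilde\Sigma_u\ge c_u$.

Assumptions 1 and 3 follow from those of AHT once the innovation variances are absorbed into the loadings. No independence between shocks and errors is required. For constant polynomials, Assumption 2 is a strong-factor condition. For higher degrees it says that the memory parameters fill their intervals, and it forces $N>L^2$.

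**Remark.** The proofs apply unchanged if the loadings and memory parameters are random and Assumption 2 holds whp. This is the case for i.i.d. units under four conditions:

- the loading vector $\lambda_l$ is bounded;
- $\mathbb E(\lambda_l\lambda_l^\top\mid d_l)\succeq cI_r$;
- each nondegenerate $d_{l,i}$ has a density bounded below on $[a_i,b_i]$;
- $N/L^6\to\infty$.

To see this, let $G=\sum_i\lambda_{l,i}p_i(d_{l,i})$. By (A.2) below, $\mathbb EG^2\ge c'L^{-4}\max_i\max p_i^2$. An orthonormal basis $G_1,\dots,G_n$ of these functions therefore has $\sum_jG_j^2\le CL^4$ and $n=O(L^2)$. Its empirical Gram matrix differs from $I_n$ by $O(L^6/N)$ in mean squared Frobenius norm.

### 2.4 Principal components and the factor-number criteria

Let $\widehat\Sigma_y=T^{-1}\sum_ty_ty_t^\top$ and $\widetilde\Sigma_\chi=T^{-1}\sum_t\chi_t\chi_t^\top$. Write $\widehat\chi_{s,t}$ for the projection of $y_t$ on the first $s$ eigenvectors of $\widehat\Sigma_y$, and put

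$$\mathcal V(s)=\frac1N\sum_{j>s}\kappa_j(\widehat\Sigma_y),\qquad \mathcal L(s)=\frac1{NT}\sum_{t=1}^T\|\widehat\chi_{s,t}-\chi_t\|^2 .$$

The estimators $\widehat s_{PC}$ and $\widehat s_{IC}$ minimize $\mathcal V(s)+sg$ and $\log\mathcal V(s)+sg$ over $0\le s\le s_{\max}$. We consider deterministic penalties that satisfy, for some $\theta\in\mathbb R$,

$$g=T^{2\theta+o(1)},\qquad Ng\to\infty. \tag{2}$$

The usual Bai-Ng penalty is $g=\frac{N+T}{NT}\log\min\{N,T\}$. If $N\le T$ and $\log N/\log T\to\nu\in(0,1]$, it satisfies (2) with $\theta=-\nu/2$.

## 3 Asymptotic theory for the spectrum, selection and estimation

### 3.1 The limit shape

Let $K(x)$ be the complete elliptic integral of the first kind with modulus $x$, and let $K'(x)=K(\sqrt{1-x^2})$. Fix $a<b$ and set $\alpha=a-1/2$ and $\beta=b-1/2$. For a parameter $q$, define $0<A<B$ by

$$\begin{aligned}
A&=\tfrac12\big(\alpha+\sqrt{\alpha^2+4q}\big),& B&=\tfrac12\big(\beta+\sqrt{\beta^2+4q}\big),&&\text{if } q>0,\\
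A&=\max\{\alpha,\sqrt{-q}\},& B&=\beta,&&\text{if }\beta>0\text{ and }-\beta^2<q<0 .
\end{aligned}$$

The function $m_{a,b}$ is given parametrically by

$$\theta=-\int_0^A\frac{(x^2+q)\,dx}{\sqrt{(A^2-x^2)(B^2-x^2)}},\qquad m_{a,b}(\theta)=\frac1\pi\int_A^B\frac{(x^2+q)\,dx}{\sqrt{(x^2-A^2)(B^2-x^2)}}. \tag{3}$$

If $\beta<0$, the curve is completed by the linear piece

$$m_{a,b}(\theta)=-\theta\,\frac{K'(\beta/\alpha)}{\pi K(\beta/\alpha)},\qquad \beta K(\beta/\alpha)\le\theta<0. \tag{4}$$

Finally, $m_{a,b}(\theta)=0$ for $\theta\ge\beta_+$.

**Lemma 3.1.** *These formulas determine a unique continuous function on $\mathbb R$. It decreases strictly from $\infty$ to $0$ on $(-\infty,\beta_+]$. If $b>1/2$, then*

$$m_{a,b}(0)=\frac{\beta}{2K(\alpha_+/\beta)}, \tag{5}$$

*which equals $(b-1/2)/\pi$ when $a\le1/2$.*

Put $m_{a,a}=0$ and $m=\sum_{i=1}^rm_{a_i,b_i}$.

**Theorem 3.1 (Limit shape).** *Let Assumptions 1–3 hold.*

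*(i) If $s/\log T\to m(\theta)>0$, then $\kappa_s(\widetilde\Sigma_\chi)=NT^{2\theta+o_p(1)}$.*

*(ii) If $g$ satisfies (2), then*

$$\frac{\#\{s:\kappa_s(\widehat\Sigma_y)>Ng\}}{\log T}\overset{p}{\longrightarrow}m(\theta).$$

The proof is in Appendix B. An eigenvalue of order $NT^{2\theta}$ with $\theta>0$ is what a factor of memory $\theta+1/2$ would produce. Hence $m(\theta)\log T$ is the apparent number of factors with memory above $\theta+1/2$. Apparent and true memory can be very different. Even if every $d_{l,i}$ lies in $[0.9,1.1]$, the apparent memories fill all of $(0.5,1.1)$.

### 3.2 Factor-number selection and estimation

**Theorem 3.2 (The selected number of factors).** *Let Assumptions 1–3 and (2) hold, and let $s_{\max}/\log T\to\infty$. Then $\widehat s_{PC}/\log T\to m(\theta)$ in probability. If also $\theta<0$ and $s_{\max}=o(N)$, the same holds for $\widehat s_{IC}$.*

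The penalty $g=\log T$ has $\theta=0$ and gives the trend count of the introduction. The Bai-Ng penalty gives $m(-\nu/2)$, and multiplying it by a constant does not change this limit. For one shock with $[a,b]=[0,1]$ and $N=T$, the two constants are $1/(2\pi)\approx0.16$ and approximately $0.48$.

**Theorem 3.3 (Estimation of the common component).** *Let Assumptions 1–3 hold.*

*(i) Let $s/\log T\to c\in[0,\infty)$. If $c<m(0)$, then $\mathcal L(s)\to\infty$ in probability, and so does the corresponding loss of every estimator of rank at most $s$. If $c>m(0)$, then $\mathcal L(s)\to0$ in probability.*

*(ii) Under the conditions of Theorem 3.2 with $\theta<0$, either selected dimension $\widehat s$ satisfies $\mathcal L(\widehat s)=O_p(g\log T)$.*

Both theorems are proved in Appendix B. For the Bai-Ng penalty, with $N$ as in Section 2.4, the bound in (ii) is $O_p((\log T)^2/N)$. This is within two logarithms of the rate that AHT obtain for finitely many factors.

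### 3.3 Differencing and diminishing signals

AHT also study differenced panels, and a diminishing-signal regime in which a nonstationary factor is multiplied by $T^{1/2-d}$. The first operation shifts the memory intervals, and the second reflects them about $1/2$.

**Corollary 1.** *Let Assumptions 1–3 hold.*

*(i) For the panel $\Delta_+^\delta y_t$ with $\delta\ge0$, Theorem 3.1 and the statement on $\widehat s_{PC}$ in Theorem 3.2 hold with the intervals $[a_i-\delta,b_i-\delta]$.*

*(ii) Suppose that, for some shocks with $a_i>1/2$, $x_{i,t}(d)$ is replaced by $T^{1/2-d}x_{i,t}(d)$. Then Theorems 3.1–3.3 hold with $[1-b_i,1-a_i]$ in place of $[a_i,b_i]$ for those shocks.*

Since $m(\theta)>0$ for every $\theta<0$, neither operation keeps $\widehat s_{PC}$ bounded under a polynomially vanishing penalty that satisfies (2).

### 3.4 The leading components

Let $b=b_1>1/2$, let $\mathsf B$ be a standard Brownian motion, and define

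$$W_j(\tau)=\psi_1(1)\int_0^\tau\frac{\partial^j}{\partial d^j}\frac{(\tau-\tau')^{d-1}}{\Gamma(d)}\bigg|_{d=b}\,d\mathsf B(\tau'),\qquad j\ge0 .$$

Let $W_j^\perp$ be the residual of $W_j$ after projection on $W_0,\dots,W_{j-1}$ in $L^2[0,1]$. Write $\mathsf L_j$ for the $j$th Laguerre polynomial and $w_l=(b-d_{l,1})\log T$.

**Theorem 3.4 (Laguerre loadings).** *Let Assumptions 1–3 hold with $a_1<b$ and $b>\max\{1/2,b_2,\dots,b_r\}$. Suppose that*

$$\sup_{a_1\le x\le b}\Big|\frac1N\sum_l\lambda_{l,1}^2\mathbf 1\{d_{l,1}\le x\}-\int_{a_1}^xf\Big|=o(1/\log T) \tag{6}$$

*for a bounded function $f$ that is continuous and positive at $b$. Then, jointly for finitely many $j\ge0$,*

$$\frac{(2\log T)^{2j+1}}{NT^{2b-1}}\,\kappa_{j+1}(\widehat\Sigma_y)\Rightarrow f(b)\int_0^1W_j^\perp(\tau)^2\,d\tau,$$

*and the limit is positive almost surely. Up to sign, the $(j+1)$th unit eigenvector is within Euclidean distance $o_p(1)$ of the vector with entries*

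$$\Big(\frac{2\log T}{Nf(b)}\Big)^{1/2}\lambda_{l,1}\,e^{-w_l}\,\mathsf L_j(2w_l).$$

The proof is in Appendix C. With positive $\lambda_{l,1}$, the first limiting vector has one sign. The second contrasts the units with memory above and below $b-1/(2\log T)$. If persistence varies geographically, one shock can therefore appear as a common factor followed by a regional contrast.

## 4 Conclusion

When memory varies across units, the eigenvalue staircase becomes a continuous curve on the scale $\log T$. The curve determines the selected number of factors and the number of components needed for consistency. PCA in levels remains accurate, but the selected dimension then reflects the range of memory and the sample size as well as the number of shocks.

The results are first-order limits in $\log T$, and we make no claim about their finite-sample accuracy. Second-order terms remain open. So does the case of unit-specific short-run filters, which add further directions to the factor space.

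## Appendix A Notation and definitions

The letter $C$ denotes constants that do not depend on $N$ or $T$. Put

$$\phi(z)=(\operatorname{Re}z)_+,\qquad H=L-3\sqrt L,\qquad J=[\sqrt L,\,L-\sqrt L],\qquad I_i=[a_i-\tfrac12,\,b_i-\tfrac12].$$

The vector $X_i(z)=T^{-1/2}(x_{i,t}(z+1/2))_{t\le T}$ is a polynomial in $z\in\mathbb C$ with real coefficients. The error of the best rank-$s$ approximation to the common component is

$$\mathcal R(s)=\frac1N\sum_{j>s}\kappa_j(\widetilde\Sigma_\chi)=\min_P\frac1N\sum_l\Big\|\sum_i\lambda_{l,i}PX_i(d_{l,i}-\tfrac12)\Big\|^2. \tag{A.1}$$

The minimum is over orthogonal projections of $\mathbb R^T$ whose kernel has dimension at most $s$.

**Nodes.** For an interval $I=[\alpha,\beta]$ with $\alpha<\beta$, call $\theta<\beta_+$ *regular* if it occurs in (3) or (4). By the proof of Lemma 3.1, at most one level below $\beta_+$ is not regular. For a regular level, Lemma B.2 supplies a measure $\mu$ on $I$ of mass $m_{a,b}(\theta)$. The *nodes* $\xi_1<\dots<\xi_k$, with $k=\lfloor Hm_{a,b}(\theta)\rfloor$, are the points of its support with $H\mu((-\infty,\xi_j])=j$. For $I_i$ they are written $\xi_{i,j}$, $j\le k_i$. We set $k_i=0$ if $m_{a_i,b_i}(\theta)=0$.

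**Classical results.** We use the following four facts.

1. A polynomial $p$ of degree at most $n$ satisfies
$$\max_I|p|\le(n+1)|I|^{-1/2}\|p\|_{L^2(I)}. \tag{A.2}$$
If $|I|\ge1$, then $|p(z)|\le C\max_I|p|$ whenever $\operatorname{dist}(z,I)\le n^{-2}$ (Bernstein).
2. If $F$ is entire and $|F(z)|\le Me^{h\phi(z)}/(1+|z|)$, then $F(z)=\int_0^he^{zx}G(x)\,dx$ with $\|G\|_{L^2}\le M$ (Paley–Wiener).
3. If two integrable functions have zero convolution on $[0,1]$, they vanish almost everywhere on $[0,\tau_1]$ and $[0,\tau_2]$ respectively, with $\tau_1+\tau_2\ge1$ (Titchmarsh).
4. The Riesz measure of $v$ is its distributional Laplacian divided by $2\pi$. If $v$ is continuous and harmonic on both sides of a segment, with integrable normal derivatives, its density there is the jump of the normal derivative divided by $2\pi$.

## Appendix B Proofs and auxiliary results for the limit shape

### B.1 Bounds on the approximation error

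**Proposition B.1.** *Let $m(\theta)>0$, and let $\theta$ be regular for every $I_i$ with $m_{a_i,b_i}(\theta)>0$. Put $k=\sum_ik_i$. For every $\varepsilon>0$, whp*

$$\mathcal R(k+r)\le T^{2\theta+\varepsilon},\qquad \mathcal R(k-1)\ge T^{2\theta-\varepsilon}.$$

*Proof.* For the upper bound, let the kernel of $P$ be spanned by all $X_i(\xi_{i,j})$ and by the vectors $X_i(a_i-1/2)$ with $a_i=b_i$. We claim that whp $\max_{I_i}\|PX_i\|\le T^{\theta+\varepsilon/4}$ for each $i$. This is trivial if $a_i=b_i$. It follows from Lemma B.4 if $m_{a_i,b_i}(\theta)>0$. In the remaining case $\phi\le\theta$ on $I_i$, and Lemma B.1 applies. Now use (A.1) and $N^{-1}\sum\lambda_{l,i}^2=O(1)$.

For the lower bound, let $P$ be any orthogonal projection with kernel of dimension at most $k-1$. Some real unit vector $c$ makes $\sum c_{i,j}X_i(\xi_{i,j})$ orthogonal to that kernel. On the event of Lemma B.6, therefore,

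$$\sqrt k\,\max_{i,j}\|PX_i(\xi_{i,j})\|\ge T^{\theta-o(1)} .$$

Let $\bar X_i$ be the Taylor polynomial of $X_i$ at zero of degree $\lfloor L^2\rfloor$. Choose $R$ with $I_i\subset[-R/e,R/e]$ for all $i$. Lemma B.1 and Cauchy's estimate give $\max_{I_i}\|X_i-\bar X_i\|\le2M_RT^Re^{-L^2}$, which whp is smaller than every fixed power of $1/T$.

Apply Assumption 2 to each coordinate of $(P\bar X_i)_{i\le r}$ and sum over the coordinates. This gives

$$\frac1N\sum_l\Big\|\sum_i\lambda_{l,i}P\bar X_i(d_{l,i}-\tfrac12)\Big\|^2\ge\gamma_T\max_{i,j}\|P\bar X_i(\xi_{i,j})\|^2 .$$

Replacing $\bar X_i$ by $X_i$ on both sides proves the bound, uniformly in $P$. ∎

### B.2 Proofs of the main results

**Proof of Theorem 3.1.** In Proposition B.1, $k/L\to m(\theta)$. Let $s/L\to m(\theta)>0$, and apply the proposition at regular levels just above and just below $\theta$. The function $m$ is continuous and strictly decreasing where positive, and $\mathcal R$ is nonincreasing. Hence

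$$\mathcal R(s)=T^{2\theta+o_p(1)}. \tag{B.1}$$

The same holds for $s-1$. Since $2m(\theta)=m(\theta')$ for some $\theta'<\theta$, we also have $\mathcal R(2s)=o_p(\mathcal R(s))$. Part (i) follows from

$$\frac{\mathcal R(s)-\mathcal R(2s)}{s}\le\frac{\kappa_s(\widetilde\Sigma_\chi)}N\le\mathcal R(s-1).$$

By monotonicity and the continuity of $m$, part (i) gives (ii) with $\widetilde\Sigma_\chi$ in place of $\widehat\Sigma_y$. This includes the case $m(\theta)=0$. Weyl's inequality for singular values gives, whp and for all $s$,

$$\big|\kappa_s(\widehat\Sigma_y)^{1/2}-\kappa_s(\widetilde\Sigma_\chi)^{1/2}\big|\le C_u^{1/2}. \tag{B.2}$$

As $Ng\to\infty$, the count in (ii) lies between the counts for $\widetilde\Sigma_\chi$ at the thresholds $4Ng$ and $Ng/4$. ∎

**Proof of Theorem 3.2.** Put $e_s=\kappa_s(\widehat\Sigma_y)/N$. The $s$th component lowers the PC criterion by $e_s-g$. Whp, $\widehat s_{PC}$ therefore lies between $\#\{e_s>g\}$ and $\#\{e_s>g/2\}$, and Theorem 3.1 applies.

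Now let $\theta<0$ and $s_1=\lceil m(\theta-1)L\rceil$. By (B.1), whp $\mathcal R(s_1)\le g$. The quantity $\mathcal V(s)^{1/2}$ is the Frobenius distance of $(y_{l,t})/\sqrt{NT}$ from the matrices of rank at most $s$. The triangle inequality gives

$$\mathcal V(s_1)^{1/2}\le g^{1/2}+C_u^{1/2},\qquad \mathcal V(s)^{1/2}\ge\Big(c_u-\frac{(s+s_1)C_u}N\Big)^{1/2}-g^{1/2}.$$

So there are constants $c_1,C_1>0$ such that whp $c_1\le\mathcal V(s)\le s_1e_s+C_1$ for $1\le s\le s_{\max}$.

The $s$th component lowers the IC criterion by $\log(1+e_s/\mathcal V(s))-g$. This is negative if $e_s<c_1g$. It is positive if $e_s\ge4C_1g$, because $s_1g\to0$ then gives $e_s/\mathcal V(s)\ge2g$. Hence $\widehat s_{IC}$ lies between $\#\{e_s\ge4C_1g\}$ and $\#\{e_s\ge c_1g\}$. ∎

**Proof of Theorem 3.3.** Regard $y,\chi,u,\widehat\chi_s$ as $N\times T$ matrices, and let $\chi_s$ be a best rank-$s$ approximation to $\chi$. From $\|y-\widehat\chi_s\|_F\le\|y-\chi_s\|_F$ we get

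$$\|\chi-\widehat\chi_s\|_F^2-\|\chi-\chi_s\|_F^2\le2\langle u,\widehat\chi_s-\chi_s\rangle\le2\sqrt{2s}\,\|u\|_2\big(\|\chi-\widehat\chi_s\|_F+\|\chi-\chi_s\|_F\big).$$

Thus whp, for all $s$,

$$\mathcal R(s)^{1/2}\le\mathcal L(s)^{1/2}\le\mathcal R(s)^{1/2}+(8C_us/N)^{1/2}.$$

The first inequality holds for every estimator of rank at most $s$. Part (i) follows from (B.1), monotonicity and $N>L^2$.

For (ii), the preceding proof shows that whp $e_{\widehat s+1}\le Cg$. By (B.2), $\kappa_{\widehat s+1}(\widetilde\Sigma_\chi)\le CNg$. Hence $\mathcal R(\widehat s)\le Cs_1g+\mathcal R(s_1)=O_p(gL)$. Finally, $\widehat s/N=O_p(L/N)=O_p(gL)$. ∎

**Proof of Corollary 1.** The filter $\Delta_+^\delta$ maps $x_{i,t}(d)$ to $x_{i,t}(d-\delta)$. Its coefficients are absolutely summable, so the largest idiosyncratic eigenvalue stays bounded. The trace bound in Assumption 3 was used only for $\widehat s_{IC}$. This proves (i).

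For (ii), replace $X_i(z)$ by $T^zX_i(-z)$ and $I_i$ by $-I_i$. Assumption 2 is invariant under this reflection. Lemma B.1 is preserved because $\operatorname{Re}z+\phi(-z)=\phi(z)$. In Lemma B.6, the function $F_i$ becomes $\sum_jc_{i,j}e^{-\mathrm i\pi\xi_{i,j}/2}e^{\xi_{i,j}(L-\zeta)}$. Lemma B.5 applies to it because $x\mapsto L-x$ preserves $J$. The additional factors of size at most $T^C$ do not affect the remainders in that proof. ∎

### B.3 Auxiliary lemmas

**Lemma B.1 (Growth in the memory parameter).** *For fixed $R$,*

$$M_R:=\max_i\sup_{|z|\le R}T^{-\phi(z)}\|X_i(z)\|=O_p(L^{3/2}).$$

*Proof.* The coefficients of $(1-z)^{-d}$ are $\pi_h=\prod_{j\le h}(1+(d-1)/j)$. Since $|1+w|^2\le\exp(2\operatorname{Re}w+|w|^2)$,

$$|\pi_h|\le C(h+1)^{\operatorname{Re}d-1} \tag{B.3}$$

uniformly for bounded complex $d$. Young's inequality then gives

$$\mathbb E\|X_i(z)\|^2\le C\sum_{h=1}^Th^{2\operatorname{Re}z-1}\le CLT^{2\phi(z)},\qquad|z|\le R+1 .$$

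The function $\|X_i\|^2$ is subharmonic, and $T^{\phi}$ varies by a bounded factor on discs of radius $1/L$. Hence $M_R^2\le CL^2\sum_i\int_{|z|\le R+1}T^{-2\phi}\|X_i\|^2$, whose expectation is $O(L^3)$. ∎

**Lemma B.2 (The extremal function).** *Let $\theta$ be regular for $I=[\alpha,\beta]$. There are a continuous subharmonic function $v$ on $\mathbb C$, a closed interval $S\subset I$, and a set $\Upsilon=\{\mathrm iy:|y|\ge y_0\}$ disjoint from $S$, with the following properties.*

*(i) $v=\theta$ on $S$, $v\le\theta$ on $I$, and $v=0$ on $\Upsilon$.*

*(ii) $v\le\phi$ on $\mathbb C$, and $v-\phi\to0$ at infinity.*

*(iii) The Riesz measure of $v$ is the sum of a measure $\mu$ on $S$ and a measure $\sigma(y)\,dy$ on $\Upsilon$. The mass of $\mu$ is $m_{a,b}(\theta)$, and $\mu(I')\le C|I'|^{1/2}$ for all intervals $I'$. The density $\sigma$ is even, lies in $[0,1/(2\pi)]$, and tends to $1/(2\pi)$.*

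*Proof.* For the parameters in (3), note that $q\ge-A^2$. Let

$$\Phi(\zeta)=\frac{\zeta^2+q}{\sqrt{(\zeta^2-A^2)(\zeta^2-B^2)}},\qquad G(\zeta)=\operatorname{Re}\int_0^\zeta\Phi,\qquad\operatorname{Re}\zeta\ge0,$$

where $\Phi$ is analytic off $\pm[A,B]$ and tends to one at infinity. The square root is negative on $(-A,A)$ and on the imaginary axis.

On both sides of $[A,B]$, $\Phi$ is purely imaginary. Hence $G$ is single-valued, continuous, and equal to $\theta$ on $[A,B]$. Its Riesz density there is $|\Phi|/\pi$, which has mass $m_{a,b}(\theta)$ and at most inverse square-root singularities. On the imaginary axis $\Phi$ is real, so $G=0$ there. Since $\Phi-1=O(|\zeta|^{-2})$, it follows that $G(\zeta)-\operatorname{Re}\zeta\to0$.

*Case $q<0$.* Take $v=G$ on the right half-plane and $v=0$ on the left, with $S=[A,B]$ and $y_0=0$. Then

$$2\pi\sigma(y)=\frac{y^2-q}{\sqrt{(y^2+A^2)(y^2+B^2)}}\in[0,1].$$

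If $S\ne I$, then $q=-A^2$ and $\Phi>0$ on $[0,A)$. Thus $v\le\theta$ on $I$.

*Case $q>0$.* Take $S=I$ and $y_0=2\sqrt q$. The map $z=\zeta-q/\zeta$ sends the right half-plane conformally onto $\mathbb C\setminus\Upsilon$, and it sends $[A,B]$ onto $I$. Put $v(z)=G(\zeta(z))$. The mass on $S$ is conformally invariant.

The half-planes $\operatorname{Re}z>0$ and $\operatorname{Re}z<0$ correspond to $|\zeta|>\sqrt q$ and $|\zeta|<\sqrt q$. At infinity, $\zeta-z\to0$ in the first and $\zeta\to0$ in the second. Hence $v-\phi\to0$. Moreover,

$$v_x-\mathrm iv_y=\Phi(\zeta)\zeta'(z)=(1-A^2/\zeta^2)^{-1/2}(1-B^2/\zeta^2)^{-1/2}.$$

At $\zeta=\mathrm i\tau$, this lies in $(0,1)$ and increases from $0$ to $1$ with $|\tau|$. The right side of $\Upsilon$ has the larger $|\tau|$, which gives the properties of $\sigma$.

For $\zeta$ in the open first quadrant, the same expression has argument in $(-\pi,0)$. So $v(\mathrm iy)$ increases to $0$ on $0<y<y_0$. By symmetry, $v\le0$ on the whole imaginary axis.

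*The linear piece (4).* Take $S=I$ and $y_0=0$. Let $v=\operatorname{Re}z$ on the right half-plane. On the left, let

$$v(z)=\operatorname{Re}\int_0^z\frac{p\,dx}{\sqrt{(x^2-\alpha^2)(x^2-\beta^2)}},\qquad0<p\le\alpha\beta,$$

with the root positive at zero. This function vanishes on the imaginary axis and at infinity. On $I$ it equals $-pK(\beta/\alpha)/|\alpha|$, which ranges over the levels in (4). Its Riesz density on $I$ is $p/(\pi\sqrt{(x^2-\beta^2)(\alpha^2-x^2)})$, of mass $pK'(\beta/\alpha)/(\pi|\alpha|)$. Finally,

$$2\pi\sigma(y)=1-\frac p{\sqrt{(y^2+\alpha^2)(y^2+\beta^2)}}\in[0,1].$$

In all three cases the Riesz measure is nonnegative, so $v$ is subharmonic. The maximum principle in each half-plane gives $v\le\phi$. ∎

**Lemma B.3 (Discretization).** *Let $\delta(z)=\min\{1,\min_j|z-\xi_j|\}$. Uniformly in $z$,*

$$D(z):=\sum_j\log|z-\xi_j|-H\int\log|z-x|\,d\mu(x)=\log\delta(z)+O(\log(H+|z|)). \tag{B.4}$$

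*Moreover, there is an entire function $\mathcal F$ with*

$$|\mathcal F(z)|\le\delta(z)(H+|z|)^Ce^{H\phi(z)},\qquad|\mathcal F'(\xi_j)|\ge H^{-C}e^{H\theta}.$$

*Proof.* By Lemma B.2(iii), the nodes are at least $H^{-2}/C$ apart. Replace $\log|z-x|$ by $\log\max\{|z-x|,H^{-3}\}$. This affects at most one term of the sum, and it changes the integral term by $O(H^{-1/2})$. The truncated kernel has supremum and total variation $O(\log(H+|z|))$ on $S$. The counting function of the nodes differs from the distribution function of $H\mu$ by at most one. Integration by parts proves (B.4).

Next define $y_n>0$ by $H\int_0^{y_n}\sigma=n$ for $n\ge1$, so that $y_n\ge2\pi n/H$. With $f_z(y)=\log|1+z^2/y^2|$, put

$$D_1(z)=\sum_{n\ge1}f_z(y_n)-H\int_0^\infty f_z\,\sigma\,dy .$$

The difference of the two counting functions is at most $\min(1,Hy)$ in absolute value, and it vanishes for $y<y_0$. We have $|f_z'(y)|\le|z-\mathrm iy|^{-1}+|z+\mathrm iy|^{-1}+2/y$, and also $|f_z'(y)|\le C|z|^2/y^3$ for $y\ge2|z|+1$. Integration by parts therefore gives

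$$|D_1(z)|\le C\log(H+|z|)\qquad\text{if }\operatorname{dist}(z,\Upsilon)\ge1/H .$$

For the remaining $z$, move the real part to $1/H$. This increases the sum. It increases the integral term by at most $\frac H{4\pi}\int_{\mathbb R}\log(1+H^{-2}y^{-2})\,dy=\frac12$. So the upper bound $D_1(z)\le C\log(H+|z|)$ holds everywhere.

The function $v(z)-\int\log|z-x|\,d\mu-\int_0^\infty f_z\sigma\,dy$ has zero Riesz measure. It is thus the real part of an entire function $Q$. Set

$$\mathcal F(z)=e^{HQ(z)}\prod_j(z-\xi_j)\prod_{n\ge1}(1+z^2/y_n^2).$$

Then $\log|\mathcal F|=Hv+D+D_1$. Both bounds follow, because $v\le\phi$, $v=\theta$ on $S$, and $S$ has positive distance from $\Upsilon$. ∎

**Lemma B.4 (Interpolation).** *Let $\theta$ be regular for $I_i$ and let $\varepsilon>0$. Whp, every orthogonal projection $P$ with $PX_i(\xi_{i,j})=0$ for all $j$ satisfies $\max_{I_i}\|PX_i\|\le T^{\theta+\varepsilon}$.*

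*Proof.* Choose $R$ so large that $I_i\subset(-R,R)$ and $v\ge\phi-\varepsilon/2$ on $|z|=R$. Consider

$$w=\log\|PX_i\|-D-Hv=\log\Big\|\frac{PX_i(z)}{\prod_j(z-\xi_{i,j})}\Big\|-H\Big(v(z)-\int\log|z-x|\,d\mu\Big).$$

The quotient is entire, so $w$ is upper semicontinuous on $\mathbb C$ and subharmonic off $\Upsilon$. On the boundary of $\{|z|<R\}\setminus\Upsilon$ we have $v\ge\phi-\varepsilon/2$ and $D\ge-C\log H$. Hence $w\le\log M_R+\varepsilon L/2+o(L)$ there. By the maximum principle, the bound holds on the whole disc. On $I_i$ we have $v\le\theta$ and $D\le C\log H$, and Lemma B.1 completes the proof. ∎

**Lemma B.5 (Exponential sums).** *For a regular level, uniformly in $c\in\mathbb C^k$,*

$$\int_J\Big|\sum_jc_je^{\xi_jx}\Big|^2dx\ge T^{2\theta-o(1)}\|c\|^2 .$$

*Proof.* Let $\mathsf e(z)=(e^z-1)/z$. It is bounded below on $I$ and satisfies $|\mathsf e(z)|\le4e^{\phi(z)}/(1+|z|)$. For a sufficiently large fixed integer $p$, Lemma B.3 shows that

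$$\mathcal F_j(z)=\frac{\mathcal F(z)}{(z-\xi_j)\mathcal F'(\xi_j)}\Big(\frac{\mathsf e(z)}{\mathsf e(\xi_j)}\Big)^p$$

is entire and bounded by $H^Ce^{-H\theta}e^{(H+p)\phi(z)}/(1+|z|)$. Hence $\mathcal F_j(z)=\int_0^{H+p}e^{zx}G_j(x)\,dx$ with $\|G_j\|_{L^2}\le H^Ce^{-H\theta}$. Since $\mathcal F_j(\xi_{j'})=\mathbf 1\{j=j'\}$,

$$c_j=\int_0^{H+p}G_j(x)\sum_{j'}c_{j'}e^{\xi_{j'}x}\,dx .$$

The Cauchy–Schwarz inequality proves the claim with $[0,H+p]$ in place of $J$. A shift by $\sqrt L$ moves this interval into $J$ and multiplies each $c_j$ by $T^{o(1)}$. ∎

**Lemma B.6 (Sample paths).** *In the setting of Proposition B.1, whp and for all $c\in\mathbb R^k$,*

$$\Big\|\sum_{i,j}c_{i,j}X_i(\xi_{i,j})\Big\|^2\ge T^{2\theta-o(1)}\|c\|^2 .$$

*Proof.* Let $n=T/L^2$, $\rho=1-1/n$ and $\Omega=\{e^{-x}:x\in J\}$. Define

$$\widehat\eta_i(z)=\sum_{t=1}^T\eta_{i,t}z^t,\qquad h_i(z)=\psi_i(z)\sum_jc_{i,j}(1-z)^{-\xi_{i,j}-1/2}.$$

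In integrals over $\omega$, these functions are evaluated at $z=\rho e^{\mathrm i\omega}$.

*Step 1: passage to frequencies.* For $t\le T$, the $t$th Taylor coefficient of $\sum_ih_i\widehat\eta_i$ is $\sum_{i,j}c_{i,j}x_{i,t}(\xi_{i,j}+1/2)$. Whp $\sum_{i,t\le T}|\eta_{i,t}|\le T^2$, and then the coefficients with $t>T$ are at most $t^C\|c\|$. Since $\rho^T\le e^{-L^2}$, Parseval's identity gives

$$T\Big\|\sum_{i,j}c_{i,j}X_i(\xi_{i,j})\Big\|^2\ge\frac1{2\pi}\int_\Omega\Big|\sum_ih_i\widehat\eta_i\Big|^2d\omega-e^{-L^2}\|c\|^2. \tag{B.5}$$

*Step 2: the transfer functions.* In this step $c_i=(c_{i,j})_j$ may be complex. For $\omega=e^{-x}\in\Omega$,

$$-\log(1-z)=x+\mathrm i\pi/2+\epsilon(x),\qquad|\epsilon(x)|\le CL^2e^{-\sqrt L}.$$

Thus $h_i=\psi_i(z)(1-z)^{-1/2}F_i(x+\epsilon(x))$, where

$$F_i(\zeta)=\sum_jc_{i,j}e^{\mathrm i\pi\xi_{i,j}/2}e^{\xi_{i,j}\zeta}.$$

Lemma B.5 gives $\|F_i\|_{L^2(J)}\ge T^{\theta-o(1)}\|c_i\|$. On $|\zeta|\le2L$, the function $F_i$ is within $e^{-L^2}\|c_i\|$ of its Taylor polynomial of degree $\lfloor L^2\rfloor$. The two polynomial inequalities of Appendix A therefore give $|F_i|\le CL^2\|F_i\|_{L^2(J)}$ within distance $L^{-4}$ of $J$. By Cauchy's estimate,

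$$|F_i(x+\epsilon(x))-F_i(x)|\le CL^8e^{-\sqrt L}\|F_i\|_{L^2(J)} .$$

Also $|1-z|^{-1}|d\omega|=(1+o(1))\,|dx|$ and $\psi_i(z)\to\psi_i(1)$, uniformly on $\Omega$. Consequently, uniformly in $c_i$,

$$\int_\Omega|h_i|^2=(\psi_i(1)^2+o(1))\|F_i\|_{L^2(J)}^2,\qquad\sup_\Omega|h_i|^2\le CL^4Te^{-\sqrt L}\int_\Omega|h_i|^2. \tag{B.6}$$

*Step 3: concentration.* For each $i$, let $(e_{i,j})_{j\le k_i}$ be an orthonormal basis in $L^2(\Omega)$ of the complex space of the functions $h_i$. These bases are deterministic. An entry of the Gram matrix of the functions $e_{i,j}\widehat\eta_i$ is

$$\sum_{t,t'\le T}\rho^{t+t'}\varpi_{t-t'}\,\eta_{i,t}\eta_{i',t'},\qquad \varpi_h=\int_\Omega e_{i,j}\bar e_{i',j'}e^{\mathrm ih\omega}\,d\omega .$$

The mean of this matrix is the identity multiplied by $\sum_{t=1}^T\rho^{2t}\sim n/2$. Grouped by $\max(t,t')$, the centered terms are martingale differences. Assumption 1, Parseval's identity and (B.6) bound the variance of each entry by

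$$Cn\sum_h|\varpi_h|^2\le Cn\int_\Omega|e_{i,j}e_{i',j'}|^2\le Cn^2L^6e^{-\sqrt L}.$$

There are $O(L^2)$ entries, so whp the smallest eigenvalue of the Gram matrix is at least $n/4$. On that event, for all $c$,

$$\int_\Omega\Big|\sum_ih_i\widehat\eta_i\Big|^2\ge\frac n4\sum_i\int_\Omega|h_i|^2\ge T^{1+2\theta-o(1)}\|c\|^2 .$$

Insert this in (B.5). ∎

**Proof of Lemma 3.1.** Write $m=m_{a,b}$. Let $K,K',E,E'$ be the complete elliptic integrals of the first and second kind at modulus $A/B$ and at its complement. Then (3) reads

$$\theta=-B(K-E)-qK/B,\qquad\pi m=BE'+qK'/B. \tag{B.7}$$

We claim that

$$\frac{d\theta}{dq}=-\vartheta\frac KB,\qquad\frac{dm}{dq}=\vartheta\frac{K'}{\pi B}$$

for some $\vartheta>0$. For $q<0$, direct differentiation gives $\vartheta=1$ where $\alpha>\sqrt{-q}$, and $\vartheta=1/2$ where $\alpha<\sqrt{-q}$.

For $q>0$, we have $dA/dq=A/(A^2+q)$, and likewise for $B$. With $\Pi=(x^2-A^2)(x^2-B^2)$, this yields

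$$\frac{\partial}{\partial q}\frac{x^2+q}{\sqrt\Pi}=\frac{\vartheta}{\sqrt\Pi}-\frac{\partial}{\partial x}\frac{x}{\sqrt\Pi},\qquad\vartheta=\frac{A^2}{A^2+q}+\frac{B^2}{B^2+q}.$$

The integrals in (3) are constant multiples of loop integrals around $[-A,A]$ and $[A,B]$. The exact derivative contributes nothing to these, which proves the claim.

It remains to match the pieces. As $q\to\infty$, we have $q/B\to\infty$, so $\theta\to-\infty$ and $m\to\infty$. If $\beta>0$ and $q\to-\beta^2$, then (3) gives $(\theta,m)\to(\beta,0)$. For $q\to0$, use (B.7) and $K'(x)\sim\log(4/x)$ as $x\to0$:

- If $\alpha>0$, then $(A,B)\to(\alpha,\beta)$ from both sides.
- If $\alpha\le0<\beta$, then $A\to0$ and $A\ge|q|/C$. So $(\theta,m)\to(0,\beta/\pi)$ from both sides.
- If $\beta=0$, then $B=\sqrt q$ and $A\sim q/|\alpha|$. So $(\theta,m)\to(0,0)$.
- If $\beta<0$, then $B\to0$, $A/B\to\beta/\alpha$ and $q/B\to|\beta|$. This gives the endpoint of (4).

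Thus $m$ is continuous and strictly decreasing up to $\beta_+$, and (5) holds for $\alpha\le0$.

Now let $\alpha>0$. The level $\theta$ is positive where $A=\sqrt{-q}$ and negative for $q\ge0$. So $\theta=0$ occurs with $(A,B)=(\alpha,\beta)$ and $q=-B^2(K-E)/K$. Legendre's relation $EK'+E'K-KK'=\pi/2$ then gives $m=B/(2K)$. ∎

## Appendix C The leading components

**Proof of Theorem 3.4.** Identify $x\in\mathbb C^T$ isometrically with the function $\sqrt T\,x_{\lceil T\tau\rceil}$ in $L^2[0,1]$. Put $Z(d)=T^{1/2-d}X_1(d-1/2)$, and let $Z_j$ be its $j$th derivative at $b$. Fix $0<\delta<(b-1/2)/2$.

*Step 1: convergence of the derivatives.* For a kernel $\mathsf k\in L^2([0,1]^2)$, set

$$\mathcal I_T(\mathsf k)(\tau)=\sqrt T\int_0^1\mathsf k(\tau,\tau')\,\eta_{1,\lceil T\tau'\rceil}\,d\tau' .$$

Then $\mathbb E\|\mathcal I_T(\mathsf k)\|^2\le\|\mathsf k\|^2$. For finitely many kernels that are constant on the cells of a fixed grid, the martingale central limit theorem gives $\mathcal I_T(\mathsf k)\Rightarrow\int\mathsf k\,d\mathsf B$ jointly. The moment bound extends this to $L^2$-convergent sequences of kernels.

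We have $Z(d)=\mathcal I_T(\mathsf k_T)$ with $\mathsf k_T=T^{1-d}\varphi_{1,\lceil T\tau\rceil-\lceil T\tau'\rceil}(d)$, where coefficients at negative lags are zero. Let $|d-b|\le2\delta$. If $\psi_1=1$, then (B.3) and dominated convergence show that $\mathsf k_T$ tends in $L^2$ to $\mathbf 1\{\tau'<\tau\}(\tau-\tau')^{d-1}/\Gamma(d)$. The norms are bounded uniformly on the disc. For general $\psi_1$, the kernel is an absolutely summable combination of lag shifts of this one, so the limit is multiplied by $\psi_1(1)$.

Cauchy's formula transfers the convergence to the derivatives in $d$. Hence $Z_j\Rightarrow W_j$ jointly. It also gives $\sup_{|d-b|\le3\delta/2}\|Z(d)\|=O_p(1)$.

*Step 2: linear independence.* By stochastic Fubini, almost surely the primitive of each $W_j$ is the convolution of its kernel with $\mathsf B$. A nontrivial linear combination of these kernels has the form $x^{b-1}p(\log x)$ with a nonzero polynomial $p$, so it vanishes on no interval. If the corresponding combination of the $W_j$ were zero, Titchmarsh's theorem would give $\mathsf B=0$ on $[0,1]$. The $W_j$ are therefore linearly independent almost surely.

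*Step 3: expansion of the panel.* Define vectors $p_j\in\mathbb R^N$ and a matrix $\mathbf A$ by

$$(p_j)_l=\sqrt{L/N}\,\lambda_{l,1}e^{-w_l}\frac{(-w_l)^j}{j!},\qquad\mathbf A=\sqrt{L/N}\;T^{-b}\,(y_{l,t}).$$

Each function $w^he^{-2w}$ has bounded variation on $[0,\infty)$. Integration by parts and (6) give

$$p_j^\top p_{j'}\to f(b)\int_0^\infty\frac{(-w)^{j+j'}}{j!\,j'!}e^{-2w}\,dw. \tag{C.1}$$

The first shock contributes the row $\sqrt{L/N}\,\lambda_{l,1}e^{-w_l}Z(b-w_l/L)^\top$ to $\mathbf A$. For $w_l\le\delta L$, expand $Z$ to a fixed order $n$. The remainder is $O_p((w_l/L)^n)$ uniformly in $l$. By (C.1), its contribution to $\mathbf A$ has Frobenius norm $O_p(L^{-n})$.

The rows with $w_l>\delta L$, their Taylor polynomials, the other shocks and the errors together contribute $O_p(T^{-\varepsilon})$ in spectral norm, for some $\varepsilon>0$. This follows from Lemma B.1 and Assumption 3. Thus, in spectral norm,

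$$\mathbf A=\sum_{h<n}L^{-h}p_hZ_h^\top+O_p(L^{-n}).$$

*Step 4: exterior powers.* Take $n>j(j+1)/2$. The Cauchy–Binet formula gives

$$L^{j(j+1)/2}\,{\textstyle\bigwedge^{j+1}}\mathbf A=(p_0\wedge\dots\wedge p_j)(Z_0\wedge\dots\wedge Z_j)^\top+O_p(1/L).$$

By (C.1) and Steps 1 and 2, the norm of the rank-one term is bounded away from zero in probability. The largest singular value of the exterior power is the product of the first $j+1$ singular values of $\mathbf A$. The corresponding singular vector is the wedge product of the first $j+1$ singular vectors.

Let $p_j^\perp$ and $Z_j^\perp$ be the Gram–Schmidt residuals. Taking ratios for consecutive $j$ shows that the $(j+1)$th singular value of $\mathbf A$ is

$$L^{-j}\|p_j^\perp\|\,\|Z_j^\perp\|\,(1+o_p(1)).$$

Comparing consecutive spans shows that its left singular vector is $\pm p_j^\perp/\|p_j^\perp\|+o_p(1)$.

Under the weight $e^{-2w}$, the Gram–Schmidt residual of $(-w)^j/j!$ is $2^{-j}\mathsf L_j(2w)$, with squared norm $2^{-2j-1}$. By (C.1), $\|p_j^\perp\|^2\to f(b)2^{-2j-1}$, and the eigenvector has the stated form. Finally, $\kappa_{j+1}(\widehat\Sigma_y)$ equals $NT^{2b-1}/L$ times the squared singular value, and $Z_j^\perp\Rightarrow W_j^\perp$. ∎
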